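# Sharp inequalities between information divergence and triangular discrimination for quantum ensembles and subalgebras

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Topsøe's inequalities ½Δ ≤ C ≤ log 2·Δ compare the capacitory and triangular discrimination of two equally weighted distributions. We extend them, with best constants, to any finite number of density matrices with arbitrary positive weights. More generally, we treat the divergence of a state from its trace-preserving conditional expectation onto a subalgebra of a finite-dimensional C\*-algebra. The role of Δ is played by the Bogoliubov–Kubo–Mori chi-square divergence. For every proper subalgebra the two best constants are explicit functions of its Pimsner–Popa constant, and both improve on the bounds of Gao and Rouzé. We also find the exact joint range of the two divergences over all such inclusions with a given lower bound on this constant. The same method gives the exact entropy contraction of a finite-dimensional depolarizing channel with invertible fixed state, in the presence of an arbitrary finite-dimensional environment.**

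*Keywords*— **Information divergence, capacitory discrimination, triangular discrimination, Holevo information, conditional expectation, joint range.**

## I. Introduction

For distributions $P,Q$ with midpoint $M$, put $C=D(P\|M)+D(Q\|M)$ and $\Delta=\sum_i (P(i)-Q(i))^2/(P(i)+Q(i))$. Topsøe [17] proved that

$$\tfrac12\Delta\le C\le \log 2\cdot\Delta, \tag{1}$$

and deduced from this his two-sided bound for information divergence. Neither constant can be changed. Our aim is to remove the three restrictions in (1), namely to two states, to equal weights and to commuting states, while keeping the constants optimal.

Let $\rho_1,\dots,\rho_n$, $n\ge2$, be density matrices with positive weights $\pi_k$ summing to 1, and let $\bar\rho=\sum\pi_k\rho_k$. Put

$$I=\sum_k\pi_kD(\rho_k\|\bar\rho),\qquad T=\sum_k\pi_k\chi^2(\rho_k\|\bar\rho),$$

where $\chi^2$ is the Bogoliubov–Kubo–Mori divergence defined in Section II. In the situation of (1), $I=C/2$ and $T=\Delta/2$. With $p=\min_k\pi_k$ we shall prove that

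$$\frac{p(1-p)}{1-2p}\log\frac{1-p}{p}\cdot T\ \le\ I\ \le\ \frac{1-p}{p}\log\frac1{1-p}\cdot T. \tag{2}$$

Both constants are best possible for every weight vector. At $p=\frac12$ the first is read as $\frac12$, and (1) is recovered.

Our main result, Theorem 2, is a nonlinear strengthening of (2), valid for every trace-preserving conditional expectation in finite dimensions. The best earlier constants known to us in this generality come from Gao and Rouzé [5]. We compare with these, and with the cases accessible by earlier methods, in Section VI.

## II. Definitions and auxiliary results

Logarithms are natural, $x_\pm=\max(\pm x,0)$, and $d(q\|\theta)$ is the divergence of $(q,1-q)$ from $(\theta,1-\theta)$.

Let $\mathcal M$ be a finite direct sum of matrix algebras, and let $\tau$ be a sum of the block traces with positive coefficients. Let $\mathcal N\subset\mathcal M$ be a \*-subalgebra containing the unit. The *conditional expectation* $E$ is the orthogonal projection onto $\mathcal N$ for the inner product $\tau(a^*a')$. It is positive, preserves $\tau$, and satisfies $E(yay')=yE(a)y'$ for $y,y'\in\mathcal N$. Throughout, $p\in(0,\frac12]$ is a number such that

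$$E(a)\ge pa\quad\text{for all }a\ge0, \tag{3}$$

and

$$b=\frac{1-p}{p}\ge1 .$$

The largest number for which the inequality (3) holds is the *Pimsner–Popa constant* of the inclusion [15].

A *state* is an element $\rho\ge0$ with $\tau(\rho)=1$. For positive $\rho,\sigma$ with $\operatorname{supp}\rho\le\operatorname{supp}\sigma$, define

$$D(\rho\|\sigma)=\tau\big(\rho(\log\rho-\log\sigma)\big),\qquad 
\chi^2(\rho\|\sigma)=\int_0^\infty\tau\Big(\big[(\rho-\sigma)(\sigma+t)^{-1}\big]^2\Big)\,dt .$$

Without the support condition both are infinite. For commuting arguments they are the usual divergences. We shall compare

$$I(\rho)=D(\rho\|E\rho)\quad\text{and}\quad T(\rho)=\chi^2(\rho\|E\rho).$$

To obtain the quantities of Section I, let $\mathcal M$ consist of $n$-tuples of matrices, with $\tau(a)=\sum\pi_k\operatorname{Tr}a_k$, and let $\mathcal N$ consist of the constant tuples. Then $E$ is the weighted average, and (3) holds with $p=\min\pi_k$. As a second example, let $\mathcal N$ be the diagonal $n\times n$ matrices in the full matrix algebra. Then (3) holds with $p=1/n$, and $I$ is the relative entropy of coherence.

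Fix a state $\rho$ and put $\sigma=E\rho$ and $\delta=\rho-\sigma$. Then

$$E\delta=0,\qquad -\sigma\le\delta\le b\sigma .$$

After compressing both algebras by $\operatorname{supp}\sigma\in\mathcal N$, we may assume that $\sigma$ is invertible. We write

$$\rho_\lambda=\sigma+\lambda\delta,\qquad X_t=(\sigma+t)^{-1/2}\,\delta\,(\sigma+t)^{-1/2}\quad(t\ge 0).$$

The spectrum of $X_t$ lies in $[-1,b]$, and $EX_t=0$.

The function $s\mapsto\tau((\delta-s\sigma)_+)=\max_{0\le a\le1}\tau(a(\delta-s\sigma))$ is convex. It equals $-s$ for $s\le-1$ and vanishes for $s\ge b$. Its second derivative is therefore a probability measure $\mu$ on $[-1,b]$ with mean zero, and

$$\int(\pm x-s)_+\,d\mu(x)=\tau\big((\pm\delta-s\sigma)_+\big).$$

In the commuting case, $\mu$ is the distribution of $\rho/\sigma-1$ under $\sigma$. Put $f(x)=(1+x)\log(1+x)-x$.

The following formulas are known in equivalent forms [2], [10], [11], [16]. We include a proof.

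*Lemma 1:* For $s>0$,

$$\int(\pm x-s)_+\,d\mu=s\int_0^\infty\tau\big(\mathbf 1\{\pm X_t>s\}\big)\,dt. \tag{4}$$

Moreover,

$$T(\rho)=\int x^2d\mu,\qquad D(\rho_\lambda\|\sigma)=\int f(\lambda x)\,d\mu\quad(0\le\lambda\le1), \tag{5}$$

$$D(\sigma\|\rho_\lambda)=\int\big(\lambda x-\log(1+\lambda x)\big)\,d\mu\quad(0\le\lambda<1). \tag{6}$$

*Proof:* The left side of (4) equals $s\int_0^\infty\tau(\mathbf 1\{\pm\delta-s\sigma>st\})\,dt$. The elements $\pm\delta-s(\sigma+t)$ and $\pm X_t-s$ are congruent, so they have equally many positive eigenvalues in each block. This proves (4).

Let $F\in C^2[-1,b]$ with $F(0)=F'(0)=0$. Taylor's formula and (4) give

$$\int F\,d\mu=\int_0^\infty\tau(g(X_t))\,dt,\qquad g(x)=\int_0^xsF''(s)\,ds=xF'(x)-F(x).$$

The integrations may be interchanged because $F''$ is bounded and $\|X_t\|=O(1/t)$. The choice $F=x^2$ gives the first formula in (5).

For $F(x)=f(\lambda x)$ with $\lambda<1$ we have $g(x)=\lambda x-\log(1+\lambda x)$. Since determinants are multiplicative,

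$$\begin{aligned}\tau(g(X_t))&=\tau\big(\lambda\delta(\sigma+t)^{-1}-\log(\rho_\lambda+t)+\log(\sigma+t)\big)\\&=-\frac{d}{dt}D(\rho_\lambda+t\,\|\,\sigma+t).\end{aligned}$$

As $t\to\infty$, the last divergence tends to $\lambda\tau(\delta)=0$. This gives the second formula in (5), the case $\lambda=1$ following by continuity.

Finally, $\Phi(\lambda)=D(\rho_\lambda\|\sigma)$ has derivative $\tau(\delta(\log\rho_\lambda-\log\sigma))$. Hence $D(\sigma\|\rho_\lambda)=\lambda\Phi'(\lambda)-\Phi(\lambda)$, and (6) follows from (5). ∎

## III. A connection with two-point distributions

The support and the mean of $\mu$ are not enough to give (2). The additional fact we need is that each tail of $\mu$ controls the other. It comes from the following trace inequality.

*Lemma 2:* If $X=X^*$, $EX=0$ and $c\ge0$, then

$$\tau\big((X-bc)_+\big)\le\tau\big((-X-c)_+\big).$$

*Proof:* Let $\Pi=\mathbf 1\{X>bc\}$, $m=E\Pi$ and $e=\operatorname{supp}m\in\mathcal N$. By (3), $p\Pi\le m$. Thus $\Pi\le e$ and, with inverses taken on the support,

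$$\|\Pi m^{-1}\Pi\|=\|m^{-1/2}\Pi m^{-1/2}\|\le1/p .$$

As $m^{-1}\in\mathcal N$, it follows that

$$\tau(e)=\tau(m^{-1}E\Pi)=\tau(\Pi m^{-1}\Pi)\le\tau(\Pi)/p .$$

So the projection $e-\Pi$ has trace at most $b\,\tau(\Pi)$. Also $\tau(eX)=\tau(e\,EX)=0$. Therefore

$$\begin{aligned}\tau\big((-X-c)_+\big)&\ge\tau\big((e-\Pi)(-X-c)\big)=\tau(\Pi X)-c\,\tau(e-\Pi)\\&\ge\tau\big(\Pi(X-bc)\big)=\tau\big((X-bc)_+\big).\qquad∎\end{aligned}$$

*Lemma 3:* Let $F(y)=\int_0^y(y-s)w(s)\,ds$, where $w:[0,\infty)\to[0,\infty)$ is nondecreasing. Then

$$b\int F(x_+/b)\,d\mu\le\int F(x_-)\,d\mu. \tag{7}$$

The same holds with $x_+$ and $x_-$ interchanged.

*Proof:* The function $G(y)=\int_0^ysw(s)\,ds$ is convex and nondecreasing, with $G(0)=0$. It is thus an integral of the functions $(y-c)_+$, $c\ge0$, against a positive measure. By Lemma 2,

$$b\,\tau\big(G((X_t)_+/b)\big)\le\tau\big(G((X_t)_-)\big).$$

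Integrate over $t$. By (4) and Tonelli's theorem, the two sides become the two sides of (7). For the interchanged inequality, use $-X_t$. ∎

For $y,z>0$, let $\nu_{y,z}$ be the distribution with mean zero on the two points $-y$ and $z$. Both of its masses are at least $p$ exactly when $1/b\le z/y\le b$. Let $\mathcal B$ consist of the distributions $\nu_{y,z}$ on $[-1,b]$ with this property, together with the unit mass at 0. Note that $\nu_{y,by}$ has mass $1-p$ at $-y$ and mass $p$ at $by$.

Call $h\in C^2[-1,b]$ *admissible* if one of the functions $h(x)$, $h(-x)$ has the following property: for some $x_0$ in its domain, the second derivative is nonnegative and nonincreasing on $\{x<x_0\}$, and nonpositive on $\{x>x_0\}$. In particular, $h$ is admissible whenever $h''$ is monotone.

*Theorem 1:* For every admissible $h$,

$$\int h\,d\mu\ \ge\ \inf_{\nu\in\mathcal B}\int h\,d\nu .$$

*Proof:* Since constants may be added to $h$, it suffices to assume that $\int h\,d\nu>0$ for all $\nu\in\mathcal B$, and to prove that $\int h\,d\mu\ge0$.

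Lemma 3 and the condition on the masses are invariant under reflection. We may therefore suppose that $h$ itself has the stated property, on an interval $[-l,r]$ with $\{l,r\}=\{1,b\}$. In both cases $r\le bl$ and $l\le br$.

Since $h(0)>0$, the function $-h(-y)/y$ attains its maximum $a$ over $(0,l]$ at some point $c$. Replace $h(x)$ by $h(x)-ax$, which changes none of the integrals. Now

$$h\ge0\ \text{ on }[-l,0],\qquad h(-c)=0,\qquad h'(-c)\ge0,$$

and $h'(-c)=0$ if $c<l$. If $c<l$, then $-c<x_0$, since otherwise concavity on $[-c,r]$ would force $h(0)\le0$. If $c=l$, then $-c\le x_0$ trivially.

Put $z=\min(bc,r)$. Then $\nu_{c,z}\in\mathcal B$, so $h(z)>0$. Convexity gives $h\ge0$ on $[-c,x_0]$. If $z>x_0$, concavity then gives $h\ge0$ on $[x_0,z]$. Hence

$$h\ge0\quad\text{on }[-l,z]. \tag{8}$$

If $c=l$, then $z=r$ and we are done.

Suppose that $c<l$. Let $F(y)=0$ for $y\le c$ and $F(y)=h(-y)$ for $c\le y\le l$. This function has the form required in Lemma 3, with $w(s)=h''(-s)\mathbf 1\{s>c\}$ continued as a constant beyond $l$. We claim that

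$$h(x)\ge F(x_-)-bF(x_+/b)\qquad(-l\le x\le r). \tag{9}$$

For $x\le-c$ there is equality. For $-c\le x\le z$ the right side vanishes, and (8) applies. For $x>z$ we have $y=x/b\in(c,l]$ and $\nu_{y,x}\in\mathcal B$. Hence $(1-p)h(-y)+ph(x)>0$, which gives (9).

Integrating (9) and applying Lemma 3, we obtain $\int h\,d\mu\ge0$. ∎

## IV. A connection between information divergence and chi-square divergence

Denote the constants in (2) by

$$\kappa_-=\frac{p(1-p)}{1-2p}\log b,\qquad\kappa_+=b\log\Big(1+\frac1b\Big),$$

with $\kappa_-=\frac12$ for $p=\frac12$. Put

$$v_*=\frac{(1-2p)^2}{p(1-p)},\qquad \varphi(v)=d\big(p+\sqrt{p(1-p)v}\,\big\|\,p\big),$$

and define on $[0,b]$

$$\ell_p(v)=\begin{cases}\kappa_-v,&v\le v_*,\\ \varphi(v),&v\ge v_*,\end{cases}\qquad 
u_p(v)=\begin{cases}\kappa_+v,&v\le1/b,\\ \log(1+v),&v\ge1/b.\end{cases}$$

*Theorem 2:* Let the finite-dimensional inclusion $\mathcal N\subset\mathcal M$ satisfy (3) with $0<p\le\frac12$. Then every state satisfies $0\le T\le b$ and

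$$\kappa_-T\ \le\ \ell_p(T)\ \le\ I\ \le\ u_p(T)\ \le\ \kappa_+T. \tag{10}$$

*Proof:* The bound $T\le b$ follows from $\int(1+x)(b-x)\,d\mu\ge0$.

We first prove the inequalities for $\nu=\nu_{y,z}\in\mathcal B$, whose second moment is $v=yz$. From $f(x)=\int_0^1(1-s)x^2(1+sx)^{-1}ds$ we get

$$\int f\,d\nu=vR(y,z),\qquad R(y,z)=\int_0^1\frac{(1-s)\,ds}{(1-sy)(1+sz)} .$$

The function $R$ increases in $y$ and decreases in $z$. Also $R(0,0)=\frac12$ and $R(1,z)=z^{-1}\log(1+z)$. For each $a>0$ the function $y\mapsto R(y,ay)$ is convex, because

$$\frac{1+a}{(1-sy)(1+say)}=\frac1{1-sy}+\frac a{1+say}.$$

For the lower bound put $y_0=\sqrt{v/b}$. As $z\le by$, we have $y\ge y_0$ and $z\le by_0$. Hence

$$\int f\,d\nu\ge vR(y_0,by_0)=\varphi(v).$$

With $q=p+\sqrt{p(1-p)v}$ and $L(q)=\log\frac q{1-q}$, differentiation gives

$$\varphi'(v)=\frac{p(1-p)}2\cdot\frac{L(q)-L(p)}{q-p}. \tag{11}$$

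The value $v_*$ corresponds to $q=1-p$. For $p<\frac12$ we find $\varphi'(v_*)=\varphi(v_*)/v_*=\kappa_-$. Thus $\varphi(v)/v$ is stationary at $v_*$. Being convex in $y_0$, it has its minimum there. For $p=\frac12$, the inequality $R(y_0,y_0)\ge\frac12$ is immediate. In either case $\kappa_-v\le\ell_p(v)\le\varphi(v)$.

For $q\ge1-p$, the maximum of $L'$ on $[p,q]$ is taken at $q$. So (11) is nondecreasing for $v\ge v_*$, and $\ell_p$ is convex.

For the upper bound, $y\le1$ and $z\ge v$ give $\int f\,d\nu\le vR(1,v)=\log(1+v)$. If $v\le1/b$, put $y_1=\sqrt{bv}\le1$. As $y\le bz$, we have $y\le y_1$ and $z\ge y_1/b$. By convexity,

$$R(y,z)\le R(y_1,y_1/b)\le\max\{R(0,0),R(1,1/b)\}=\kappa_+ ,$$

where we used $\kappa_+\ge\log2>\frac12$. Thus $\int f\,d\nu\le u_p(v)$. The function $u_p$ arises from $\log(1+v)$ by replacing an initial arc with its chord. It is therefore concave and bounded by $\kappa_+v$.

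We now pass to $\mu$. Let $av+a'$ be an affine minorant of $\ell_p$, and put $h(x)=f(x)-ax^2-a'$. We have shown that $\int h\,d\nu\ge0$ on $\mathcal B$, the unit mass at 0 being a trivial case. For $0<\lambda<1$, the dilation $x\mapsto\lambda x$ maps $\mathcal B$ into itself. Moreover, $h(\lambda x)$ belongs to $C^2[-1,b]$ and has a monotone second derivative. Theorem 1 gives $\int h(\lambda x)\,d\mu\ge0$.

Letting $\lambda\uparrow1$ and using (5), we obtain $I\ge aT+a'$. Since $\ell_p$ is continuous and convex, $I\ge\ell_p(T)$. The same argument, with an affine majorant of $u_p$ and $h(x)=ax^2+a'-f(x)$, gives $I\le u_p(T)$. ∎

*Theorem 3:* The bounds of Theorem 2 are best possible in the following senses.

(a) If $\mathcal N\ne\mathcal M$, the Pimsner–Popa constant $p$ is at most $\frac12$. For this $p$, the numbers $\kappa_-$ and $\kappa_+$ are the infimum and the maximum of $I/T$ over the states of $\mathcal M$ outside $\mathcal N$.

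(b) For every weight vector, the constants in (2) are optimal, even for distributions on two letters.

(c) For fixed $p\in(0,\frac12]$, the pairs $(T,I)$ obtained from all inclusions satisfying (3) fill the region $0\le T\le b$, $\ell_p(T)\le I\le u_p(T)$.

*Proof:* (a) The set $\{a\ge0:Ea\le1\}$ is compact, and the maximum of $\|a\|$ on it is $1/p$. Indeed, (3) bounds this maximum by $1/p$. For the converse, note that any $a\ge0$ is supported under $\operatorname{supp}Ea$, and that $(Ea)^{-1/2}a(Ea)^{-1/2}$ belongs to the set.

Choose a maximizer $a$, let $\Pi$ be its spectral projection for the eigenvalue $1/p$, and put $m=E\Pi$. From $\Pi\le pa$ and (3) we get $p\Pi\le m\le p1$. This forces $(p-m)\Pi=0$, and applying $E$ gives $(p-m)m=0$. Thus $m=pe$ for a projection $e\in\mathcal N$ with $e\ge\Pi$.

If $e=\Pi$, then $p=1$. In that case $Ea-a$ is positive with trace zero for every $a\ge0$, so $\mathcal N=\mathcal M$. Hence $e\ne\Pi$, and $(1-p)e=E(e-\Pi)\ge p(e-\Pi)$ gives $p\le\frac12$.

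For $0\le q\le1$ consider the state

$$\rho^{(q)}=\frac1{\tau(e)}\Big(\frac qp\,\Pi+\frac{1-q}{1-p}(e-\Pi)\Big).$$

It satisfies $E\rho^{(q)}=e/\tau(e)$, and so

$$I=d(q\|p),\qquad T=\frac{(q-p)^2}{p(1-p)}. \tag{12}$$

The ratio is $\kappa_+$ at $q=0$. It is $\kappa_-$ at $q=1-p$, or in the limit $q\to\frac12$ if $p=\frac12$.

(b) Let $\pi_1=p$. Put $r_1=q/p$ and $r_k=(1-q)/(1-p)$ for $k\ge2$. For the distributions $(\varepsilon r_k,1-\varepsilon r_k)$, the quantities $I$ and $T$ are $\varepsilon$ times those in (12), up to $O(\varepsilon^2)$. Let $\varepsilon\to0$ and choose $q$ as in (a).

(c) Direct sums of inclusions preserve (3). Both $I$ and $T$ are additive over direct sums and homogeneous of degree one in $\rho$. So the attainable set is convex.

The inclusions $\mathbb C\subset\mathbb C^2$ with weights $(\theta,1-\theta)$, $p\le\theta\le1-p$, give the points

$$\Big(\frac{(q-\theta)^2}{\theta(1-\theta)},\ d(q\|\theta)\Big),\qquad 0\le q\le1 .$$

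Among these are the origin, the curved part of $\ell_p$ (take $\theta=p$, $q\ge1-p$), and the curved part of $u_p$ (take $q=1$). Their convex hull is the whole region. ∎

## V. Some refinements

Lemma 3 also compares $I$ with other divergences. For $0<\lambda<1$ define

$$\eta=\sup_{p<q<1}\frac{d(p+\lambda(q-p)\|p)}{d(q\|p)},\qquad\alpha=\inf_{p<q<1}\frac{d(p\|q)}{d(q\|p)} .$$

*Theorem 4:* Under the assumptions of Theorem 2, and with $\sigma=E\rho$,

$$D(\lambda\rho+(1-\lambda)\sigma\|\sigma)\le\eta\,D(\rho\|\sigma),\qquad D(\sigma\|\rho)\ge\alpha\,D(\rho\|\sigma). \tag{13}$$

If $p$ is the Pimsner–Popa constant, both constants are optimal for the given inclusion.

*Proof:* Letting $q\downarrow p$ shows that $\eta\ge\lambda^2$ and $\alpha\le1$. Let $h$ be either of the functions

$$\eta f(x)-f(\lambda x),\qquad x-\log(1+x)-\alpha f(x).$$

Then $h(0)=h'(0)=0$. For $0\le y<1$, the value $h''(-y)$ is, respectively,

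$$\sum_{j\ge0}(\eta-\lambda^{j+2})y^j,\qquad\sum_{j\ge0}(j+1-\alpha)y^j .$$

Both are nonnegative and nondecreasing. So for $0<\gamma<1$, Lemma 3 applies to $F(y)=h(-\gamma y)$, $0\le y\le1$.

The definitions of $\eta$ and $\alpha$, with $q=p+(1-p)y$, give $ph(by)+(1-p)h(-y)\ge0$ for $0\le y<1$. Consequently $h(\gamma x)\ge F(x_-)-bF(x_+/b)$ on $[-1,b]$, and $\int h(\gamma x)\,d\mu\ge0$.

By Lemma 1, this is (13) for the state $\rho_\gamma$. Let $\gamma\uparrow1$, using the convexity bound $D(\sigma\|\rho_\gamma)\le\gamma D(\sigma\|\rho)$ for the second inequality. The states $\rho^{(q)}$ show optimality. ∎

The next result covers the mutual information of a bipartite quantum state with invertible marginal $\rho_A$, by taking $\omega=\rho_A$. Divergences are now formed with the ordinary trace.

*Theorem 5:* Let $A$ and $B$ be finite-dimensional, with $n=\dim A\ge2$. Let $\omega$ be an invertible state on $A$, and put $p=1/\operatorname{Tr}\omega^{-1}$. For a state $\rho$ on $A\otimes B$, put $\sigma=\omega\otimes\rho_B$, $I=D(\rho\|\sigma)$ and $T=\chi^2(\rho\|\sigma)$. Then $T\le b$, and (10) and (13) hold. If $\dim B\ge n$, the constants $\kappa_\pm,\eta,\alpha$ are optimal over all $\rho$, for every $\omega$.

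*Proof:* Restrict $B$ to the support of $\rho_B$. Replacing $\rho$ by $\rho_\gamma$ and letting $\gamma\uparrow1$ as above, we may assume that $\rho$ is invertible. Write $\omega=\sum\omega_i|i\rangle\langle i|$, and write $a^{ii}$ for the diagonal blocks of an operator $a$ on $A\otimes B$.

Let $\Lambda=\{1,\dots,N\}^n$, let $\mathbf e_i$ be the unit vectors of $\mathbb Z^n$, and put $W_k=\prod_i\omega_i^{k_i}$. Let $\mathcal M$ consist of the families $(a_k)_{k\in\Lambda}$ of operators on $A\otimes B$, with $\tau(a)=\sum_kW_k\operatorname{Tr}a_k$. Let $\mathcal N$ consist of the families of the form

$$a_k=\sum_i|i\rangle\langle i|\otimes y_{k-\mathbf e_i},$$

where the $y_r$ are arbitrary operators on $B$. Since $W_{r+\mathbf e_j}=\omega_jW_r$, the element $Ea$ is given by

$$y_r=\frac{\sum_j\omega_j\,a^{jj}_{r+\mathbf e_j}}{\sum_j\omega_j}, \tag{14}$$

where both sums run over the $j$ with $r+\mathbf e_j\in\Lambda$. For $a\ge0$ it follows that

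$$(Ea)_k\ge\sum_i\omega_i|i\rangle\langle i|\otimes a_k^{ii}\ge p\,a_k .$$

The last step is the Cauchy–Schwarz inequality

$$\Big\|\sum_ia_k^{1/2}\xi_i\Big\|^2\le\Big(\sum_i\omega_i^{-1}\Big)\sum_i\omega_i\|a_k^{1/2}\xi_i\|^2,\qquad\xi_i\in|i\rangle\otimes B.$$

Thus (3) holds, and $p\le n^{-2}<\frac12$.

Apply Theorems 2 and 4 to the state $\tilde\rho_k=N^{-n}W_k^{-1}\rho$. By (14), $(E\tilde\rho)_k=N^{-n}W_k^{-1}\sigma_k$, where the $\sigma_k\ge p\rho$ belong to a finite set of matrices that does not depend on $N$. Furthermore, $\sigma_k=\sigma$ whenever $1<k_i<N$ for all $i$.

By homogeneity, each divergence in (10) and (13) for the pair $(\tilde\rho,E\tilde\rho)$ is the average over $k$ of the same expression for $(\rho,\sigma_k)$. As $N\to\infty$, these averages converge to the values for $(\rho,\sigma)$. This proves the inequalities.

For optimality, let $\xi=\sum_i\sqrt{p/\omega_i}\,|ii\rangle$, $\Pi=|\xi\rangle\langle\xi|$ and $\sigma=\omega\otimes\Pi_B$. Then $\sigma\xi=p\xi$. The state

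$$q\Pi+\frac{1-q}{1-p}(\sigma-p\Pi)$$

has marginal $\Pi_B$ and commutes with $\sigma$. Its likelihood ratio with respect to $\sigma$ has the same distribution as that of $(q,1-q)$ with respect to $(p,1-p)$. It therefore gives the same divergences as $\rho^{(q)}$. ∎

Along the depolarizing evolution $t\mapsto\sigma+e^{-t}(\rho-\sigma)$, the divergence from $\sigma$ initially decreases at the rate $D(\rho\|\sigma)+D(\sigma\|\rho)$. So the *complete modified logarithmic Sobolev constant* of this semigroup, in the normalization of [5], is exactly $1+\alpha$ with $p=1/\operatorname{Tr}\omega^{-1}$.

## VI. Discussion

The closest general result is Lemma 2.2 of Gao and Rouzé [5]. It states that $\rho\le c\sigma$ implies

$$k(c)\,\chi^2(\rho\|\sigma)\le D(\rho\|\sigma)\le\chi^2(\rho\|\sigma),\qquad k(c)=\frac{c\log c-c+1}{(c-1)^2}.$$

In our setting $c=1/p$, and their constants are the extreme values of the strictly decreasing function $f(x)/x^2$ on $[-1,b]$. The constants $\kappa_\pm$ are weighted averages of this function, and lie strictly between these extremes for every $p$. Some values follow.

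| $p$ | lower constant in [5] | $\kappa_-$ | $\kappa_+$ | upper constant in [5] |
|---|---|---|---|---|
| 1/2 | 0.386 | 0.500 | 0.693 | 1 |
| 1/3 | 0.324 | 0.462 | 0.811 | 1 |
| 1/4 | 0.283 | 0.412 | 0.863 | 1 |

Parts of Theorem 2 were already available. For two equally weighted distributions, the curve $\ell_{1/2}$ is inequality (37) of [17]. For distributions with equal weights, the comparison amounts to that between entropy and index of coincidence, studied by Harremoës and Topsøe [7]. The binary inequality behind $\kappa_-$ is the one in the refined Pinsker inequality of Ordentlich and Weinberger [14]. The bound $I\le\log(1+T)$ is the familiar consequence of Jensen's inequality, applied to (5). Theorem 3(c) follows the approach to joint ranges of Harremoës and Vajda [8].

For commutative algebras, Theorem 1 is a variant of the theorem of Cîrtoaje and Baiesu [1] on Jensen's inequality for half convex functions. There too the problem reduces to two points and the smallest weight.

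Quantum versions of $\Delta$ were introduced by Liu [12], with other quadratic forms than ours. The representation by $\mu$ goes back to Frenkel [2], Hirche and Tomamichel [10], and Liu, Hirche and Cheng [11]. Schmitt [16] derived it from the tracial joint spectral measures of Heinävaara [9]. These tools replace *two* matrices by a classical pair. They therefore already carry (1), and the bounds for $D$ which Topsøe derives from it, over to two quantum states.

For three states no such replacement exists in general. Take three equally weighted pure qubit states whose average is maximally mixed. Then $T=1$ and $I=\log2$, so $I=\log(1+T)$. For three equally weighted distributions with these values, equality in Jensen's inequality would force every likelihood ratio to be 0 or 2. But three such numbers cannot have average 1. The new step in the present paper is Lemma 3, which retains enough of the relation $E\delta=0$ to give the optimal constants without a classical model of the ensemble.

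The extremal projection in Theorem 3(a) is of the kind used by Pimsner and Popa [15]. The construction in Theorem 5 is a finite form of Haagerup's reduction [6], which was applied to entropy inequalities in [4]. Without an environment, the logarithmic Sobolev constant of Section V was found by Müller-Hermes, Stilck França and Wolf [13]. Their formula involves the smallest eigenvalue of $\omega$ where ours has $1/\operatorname{Tr}\omega^{-1}$. For general channels, contraction estimates in terms of the index are given in [3]–[5].

All our results are stated in finite dimensions. Theorem 3(c) concerns the class of all inclusions satisfying (3). For one fixed inclusion, or one fixed weight vector, we have determined the best linear bounds, but the joint range may be smaller than the region in (c).
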